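# Active Learning with Arbitrary Binary Queries When the Accuracy Is Not Known in Advance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kulkarni, Mitter, and Tsitsiklis showed that a deterministic learner who knows the distribution and may ask arbitrary yes/no questions needs exactly $\lceil H(\epsilon)\rceil$ of them to reach accuracy $\epsilon$, where $H$ is the metric entropy of the concept class. Their questions are chosen with $\epsilon$ in hand. We determine how much of this bound survives when one sequence of questions must serve every $\epsilon$. For a fixed distribution, the worst-case loss over compact classes is a factor of exactly 4 in the number of questions. For learners that may fail with a given probability $\delta$, the critical factor is $(2-\delta)^{2-\delta}/(1-\delta)^{1-\delta}$. With hypotheses taken from the class, a single class of VC dimension 2 forces these factors, while compact classes of VC dimension 1 lose only a lower-order term. If the number of questions is instead held to $(1+o(1))H(\epsilon)$, the same constants give the worst-case loss in accuracy. The distribution-free case, in which the learner is told the distribution and is compared with the largest entropy over all distributions, is different. There every class of finite VC dimension loses at most $(1+o(1))\log_2\log_2(1/\epsilon)$ additional questions, and for some class this loss is unavoidable whenever $\delta<1/2$.

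**Keywords:** active learning, queries, metric entropy, anytime algorithms, successive refinement

## 1. Introduction

Queries can reduce the amount of data needed in the PAC model of Valiant (1984), and many kinds have been studied (e.g., Angluin, 1988). To bound what any binary-valued oracle can offer, Kulkarni, Mitter, and Tsitsiklis (1993) let the learner ask arbitrary yes/no questions. When the distribution is known, they found that the number of questions a deterministic learner needs is the metric entropy of the class, rounded up. The learner forms a smallest $\epsilon$-cover and asks for the index of a member close to the target.

This strategy depends on $\epsilon$, or equivalently on the total number of questions to be asked. Their definition of learnability, however, fixes the algorithm before $\epsilon$ and $\delta$ are named. It is therefore natural to consider an *anytime* learner, which keeps asking questions without knowing when it will be stopped. The same classes remain learnable. The query bound may change, because locating the target in a good coarse cover may say nothing about its location in a good fine one.

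Related questions have arisen in several fields. In source coding, Equitz and Cover (1991) showed that optimal descriptions cannot always be refined into one another, and Lastras and Berger (2001) bounded the loss for squared error by half a bit per sample. Unknown target accuracy has also been considered in one-bit mean estimation (Lau & Scarlett, 2026). Repeated doubling makes an algorithm with a known deadline interruptible at the cost of a factor of 4, which is optimal if the algorithm is used as a black box (Russell & Zilberstein, 1991; Zilberstein et al., 2003). The underlying problem, online bidding, has optimal ratio 4 for deterministic strategies and $e$ in expectation for randomized ones. It yields tight bounds for incremental medians (Chrobak et al., 2008) and universal scheduling (Epstein et al., 2012). Closest to our setting is hierarchical $k$-center clustering (Dasgupta & Long, 2005), where nesting the clusters costs a factor of exactly 4 in radius in general metric spaces (Arutyunova & Röglin, 2022; Bock, 2022).

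These lower bounds do not settle the query problem. Arbitrary questions need not run a fixed-accuracy learner as a black box. Also, a constant factor in the number of clusters amounts to only a constant number of questions. A multiplicative lower bound on questions must survive a polynomial increase in the number of clusters, in a metric induced by a probability distribution.

In this article we prove such lower bounds and match them with algorithms. Our upper bounds for a fixed distribution adapt the doubling and nesting ideas above, and our lower bounds reduce arbitrary questioning to a form of online bidding. To our knowledge, the query lower bounds, the constant for $\delta>0$, the separation between VC dimensions 1 and 2, and the distribution-free results are new.

Section 2 gives the definitions. Sections 3 and 4 treat a fixed distribution, and show that one function of $\delta$ gives both the worst-case factor in questions (for compact classes) and the worst-case factor in accuracy. Section 5 treats distribution-free learning with the distribution as side information, where the loss for each class of finite VC dimension is only additive.

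## 2. Definitions of anytime active learning

Let $C$ be a class of measurable subsets of $X$, let $P$ be a distribution known to the learner, and put $d_P(c,c')=P(c\Delta c')$. Let $N(\epsilon)$ be the least number of open balls of radius $\epsilon$, centered in $C$, that cover $C$. The *metric entropy* is $H(\epsilon)=\log N(\epsilon)$, where logarithms are to base 2 unless marked otherwise. We assume that $H(\epsilon)$ is finite for every $\epsilon>0$, which is the condition for learnability. We call $C$ *compact* if it is compact under $d_P$. For a vector $v$ and $S\subseteq[n]=\{1,\dots,n\}$, we write $v(S)=\sum_{j\in S}v_j$ and $\bar S=[n]\setminus S$.

**Definition 1 (Anytime Algorithm)** *A deterministic anytime algorithm asks an infinite sequence of questions "Is $c\in q$?", where each $q\subseteq C$ may depend on the earlier answers. From the first $m$ answers it forms a hypothesis $h_m\in C$. A probabilistic anytime algorithm is a random choice of a deterministic one. For $0\le\delta<1$, let $m_A(\epsilon,\delta)$ be the least $m$ such that, for every $c\in C$, algorithm $A$ achieves $d_P(h_m,c)<\epsilon$ with probability at least $1-\delta$. If there is no such $m$, let $m_A(\epsilon,\delta)=\infty$.*

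Note that $m_A$ is nonincreasing in both arguments.

**Definition 2 (Attainable Pair)** *For $\alpha,\beta\ge1$, the pair $(\alpha,\beta)$ is* attainable at level $\delta$ *for $C$ and $P$ if there are an anytime algorithm $A$ and a constant $\kappa$ such that*
$$m_A(\alpha\epsilon,\delta)\le\beta H(\epsilon)+\kappa\qquad\text{for all }\epsilon>0 .$$

Thus $\alpha$ is the loss in accuracy and $\beta$ is the loss in questions. Both $A$ and $\kappa$ may depend on $C$, $P$, and $\delta$. The constant that governs both losses is
$$\rho(\delta)=\frac{(2-\delta)^{2-\delta}}{(1-\delta)^{1-\delta}}=\Big(\max_{0\le x\le1}x(1-x)^{1-\delta}\Big)^{-1}.\tag{1}$$
It decreases continuously from $\rho(0)=4$ toward 1 as $\delta\to1$.

## 3. Upper bounds for a fixed distribution

We need two tools. The first is geometric bidding with a random offset (see Chrobak et al., 2008), tuned here for a quantile of the cost.

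**Lemma 1** *Let $\lambda>\rho(\delta)$. There are $r>1$ and a random variable $U$ with finitely many values for which the numbers $b_j=r^{j+U}$, $j\in\mathbf Z$, have the following property. For each $t>0$, with probability at least $1-\delta$, the smallest $b_j\ge t$ satisfies $\sum_{i\le j}b_i\le\lambda t$. For $\lambda=4$ this holds with certainty, with $r=2$ and $U=0$.*

**Proof:** The sum equals $b_jr/(r-1)$, which gives the last statement. In general take $r=(2-\delta)/(1-\delta)$, so that $r^{2-\delta}/(r-1)=\rho(\delta)$. Let $U$ be uniform on $\{0,1/L,\dots,(L-1)/L\}$. Then $\log_r(b_j/t)$ is uniform on $L$ points of $[0,1)$ spaced $1/L$ apart, so it is at most $1-\delta+1/L$ with probability at least $1-\delta$. In that event the sum is at most $\rho(\delta)r^{1/L}t$. Take $L$ large. ■

The second tool turns nested partitions into questions. Its overhead is of the kind found in universal codes for the integers (Elias, 1975). Put
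$$\ell(k)=k+\lceil\log(k+3)+2\log\log(k+3)\rceil,$$
so that $\sum_{k\ge0}2^{k-\ell(k)}\le\int_2^\infty dx/(x\log^2x)<1$.

**Lemma 2** *Consider a family of finite partitions of $C$ that is totally ordered by refinement. There is a sequence of questions such that, for every $k\ge0$, the first $\ell(k)$ answers determine the cell of the target in each partition of the family having at most $2^k$ cells.*

**Proof:** Add $\{C\}$ to the family, and let $\Lambda_k$ be its finest member with at most $2^k$ cells. The *children* of $V\in\Lambda_k$ are the cells of $\Lambda_{k+1}$ inside $V$.

Fix a depth $L$. For $k=L,\dots,0$ and $V\in\Lambda_k$, let $\mu_k(V)$ be the least positive multiple of $2^{-\ell(k)}$ that is at least the sum of $\mu_{k+1}$ over the children of $V$. For $k=L$ this sum is taken to be zero. Rounding adds at most $2^{k-\ell(k)}$ in total at level $k$, so $\mu_0(C)<1$. As $L$ grows, each $\mu_k(V)$ is nondecreasing and takes values in a finite set, so it is eventually constant. We use these limiting values.

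Now assign to each $V\in\Lambda_k$ a set of $\mu_k(V)2^{\ell(k)}$ binary strings of length $\ell(k)$, starting from $k=0$. The strings of $V$ have $\mu_k(V)2^{\ell(k+1)}$ extensions of length $\ell(k+1)$. This is enough to give its children disjoint sets of extensions of the required sizes.

By König's lemma, each $c\in C$ has an infinite binary sequence whose prefix of length $\ell(k)$ is assigned to its cell in $\Lambda_k$, for every $k$. Fix one such sequence for each concept, and ask for the successive bits of the target's sequence. ■

**Theorem 1** *Let $\lambda>\rho(\delta)$.*

*(a) For every $\alpha>1$ there is an anytime algorithm with $m_A(\alpha\epsilon,\delta)\le\lambda\lceil H(\epsilon)\rceil$ for all $\epsilon>0$. If $C$ is compact, this also holds for $\alpha=1$.*

*(b) There is an anytime algorithm with $m_A(\lambda\epsilon,\delta)\le\ell(\lceil H(\epsilon)\rceil)$ for all $\epsilon>0$.*

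*Both statements also hold with $\lambda=4$ and $\delta=0$, for deterministic algorithms.*

**Proof:** (a) For each $k\ge0$ we choose $Z_k\subseteq C$ with $|Z_k|\le2^k$ such that
$$N(\epsilon)\le2^k\quad\Longrightarrow\quad d_P(c,Z_k)<\alpha\epsilon\ \text{ for all }c\in C.\tag{2}$$
Let $\eta_k=\inf\{\epsilon:N(\epsilon)\le2^k\}$. If $\eta_k>0$, take a smallest $\alpha\eta_k$-cover. If $\eta_k=0$, then $C$ has at most $2^k$ members up to null sets, and we take one representative of each. If $C$ is compact, we can instead choose $Z_k$ to minimize $\max_c d_P(c,Z_k)$. Both extrema are attained, so (2) then holds with $\alpha=1$.

Draw the numbers $b_j$ of lemma 1. The initial hypothesis is the member of $Z_0$. For each $b_j\ge1$ in increasing order, use $\lfloor b_j\rfloor$ questions to find a member of $Z_{\lfloor b_j\rfloor}$ nearest to the target, and make it the hypothesis.

Let $k=\lceil H(\epsilon)\rceil$. If $k=0$, the initial hypothesis suffices. Otherwise, by lemma 1, a stage with $\lfloor b_j\rfloor\ge k$ is completed within $\lambda k$ questions with probability at least $1-\delta$. From then on the error is below $\alpha\epsilon$, by (2).

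(b) Draw the $b_j$ again, and fix $j_0$ with $b_{j_0}>1$. For $j\le j_0$ let $Y_j$ be a smallest $b_j$-cover. Give each member of $Y_{j-1}$ a *parent* in $Y_j$ at distance less than $b_j$.

Every $c$ has a sequence $y_j(c)\in Y_j$, $j\le j_0$, in which $y_j(c)$ is the parent of $y_{j-1}(c)$ and
$$d_P(c,y_j(c))<\sum_{i\le j}b_i .\tag{3}$$
Indeed, starting from a member of any $Y_J$ at distance less than $b_J$ from $c$ and following parents gives a finite sequence satisfying (3). König's lemma then gives an infinite one.

Let $\Pi_j$ be the partition of $C$ by the value of $y_j(c)$. These partitions are nested, and $|\Pi_j|\le N(b_j)$. Ask the questions of lemma 2. After $\ell(k)$ answers, output $y_j(c)$ for the least $j$ with $|\Pi_j|\le2^k$. If there is no least $j$, then by (3) the answers determine the target up to a null set, and we output a consistent concept.

For $\epsilon>1$ there is nothing to prove. Otherwise, let $b_j$ be the smallest of the numbers that are at least $\epsilon$. Then $|\Pi_j|\le N(\epsilon)$, so after $\ell(\lceil H(\epsilon)\rceil)$ questions the error is less than $\sum_{i\le j}b_i$. Lemma 1 completes the proof. ■

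By part (b), if $H(\epsilon)\to\infty$ and $H(\epsilon/2)/H(\epsilon)\to1$, then $(1+o(1))H(\epsilon)$ questions suffice with no loss in accuracy. The next section shows that in general neither factor can be reduced.

## 4. Lower bounds for a fixed distribution

We begin with a converse to lemma 1. For $\delta=0$ it is a form of the known lower bound for online bidding.

**Lemma 3** *Let $1\le\lambda<\rho(\delta)$. There are $n\ge2$, numbers $0<v_1<\dots<v_n$, and $\theta<1-\delta$ such that, for every chain $K_1\subseteq\dots\subseteq K_n\subseteq[n]$, at most $\theta n$ indices $i$ satisfy*
$$K_i\cap\{i,\dots,n\}\ne\emptyset\quad\text{and}\quad v(K_i)\le\lambda v_i .\tag{4}$$

**Proof:** Choose $\delta'\in(\delta,1)$ and $q>1$ with $q\lambda\le\rho(\delta')$. Put $\sigma=1-\delta'$ and $v_i=q^i$. Let $j_1<\dots<j_p$ be the distinct maxima of the nonempty $K_i$, and put $s_l=v_{j_1}+\dots+v_{j_l}$ and $x_l=v_{j_l}/s_l$.

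If $\max K_i=j_l$, then $K_i$ contains $j_1,\dots,j_l$, so (4) implies $s_l/\lambda\le v_i\le v_{j_l}$. If there are any such $i$, their number is at most $\log_q(q\lambda x_l)$. For $l\ge2$, equation (1) gives
$$q\lambda x_l\le(1-x_l)^{-\sigma}=(s_l/s_{l-1})^{\sigma}.$$
Summing over $l$, the number of indices satisfying (4) is at most
$$\log_q(q\lambda)+\sigma\log_q(s_p/s_1)\le\log_q(q\lambda)+\sigma(n+\log_qn).$$
Take $\theta\in(\sigma,1-\delta)$ and $n$ large. ■

The next lemma handles arbitrary questions. It says that a learner must pay in full for every independent coordinate it has named correctly, including those that its current hypothesis no longer uses.

**Lemma 4** *Let $y$ be uniform on $\prod_{j=1}^n[2^{k_j}]$. Suppose an algorithm asks yes/no questions about $y$, and at each of $\tau$ fixed times names at most one value for each coordinate. Let $K(m)$ be the set of coordinates named correctly at one or more of these times up to time $m$. Then for all $m$ and $g\ge0$,*
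$$\Pr\Big(\sum_{j\in K(m)}k_j>m+g\Big)\le(\tau+1)^n2^{-g}.$$

**Proof:** Fix the algorithm's random choices and a set $J$ with $\sum_{j\in J}k_j>m+g$. Each of the at most $2^m$ answer strings supplies at most $\tau^{|J|}$ candidates for $(y_j)_{j\in J}$. Hence $\Pr(J\subseteq K(m))\le\tau^{|J|}2^{-g}$. Sum over $J$. ■

The classes in this section are assembled from *blocks*. Block $s$ consists of a finite set $X_s$ with positive weights on its points, and a family $G_s$ of subsets of $X_s$. It depends on an integer parameter $T_s$, which we take larger than both $s$ and $\sum_{s'<s}|G_{s'}|$. The sets $X_s$ are disjoint, and $C=\{\emptyset\}\cup\bigcup_sG_s$.

The distribution $P$ multiplies the weights in block $s$ by a factor $p_s$. We let these factors decrease so fast that all later blocks together are lighter than each point of $X_s$. The class is compact, since the blocks are finite and converge to $\emptyset$.

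Suppose that $\epsilon$ is at least the probability of some point of $X_s$, and that $G_s$ has an $\epsilon$-cover of size $M$. Adding the earlier blocks and $\emptyset$ to this cover gives
$$H(\epsilon)\le\log(M+T_s)\le\log M+o(T_s).\tag{5}$$

**Lemma 5** *Let $n\ge2$ and $a,w\in(0,\infty)^n$. There are a distribution and a compact class of VC dimension $n$ with the following property. Suppose $(\alpha,\beta)$ is attainable at level $\delta$, and let $\alpha'>\alpha$, $\beta'>\beta$, and $\theta<1-\delta$. Then there are jointly distributed random sets $K_S\subseteq[n]$, indexed by the nonempty proper subsets $S$ of $[n]$, such that $K_S\subseteq K_{S'}$ whenever $w(S)\le w(S')$, and each $S$ satisfies*
$$a(K_S)\le\beta'a(S)\quad\text{and}\quad w(\overline{K_S})\le\alpha'w(\bar S)\tag{6}$$
*with probability greater than $\theta$.*

**Proof:** A block with parameter $T$ has $n$ groups of points. Group $j$ has $2^{k_j}$ points of weight $w_j$, where $k_j=\lceil Ta_j\rceil$. The concepts of the block are the sets with at most one point in each group. The resulting class has VC dimension $n$.

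Let $A$ attain $(\alpha,\beta)$, and consider a block with parameter $T\to\infty$ and factor $p$. Each of its concepts is within $p\,w(\bar S)$ of a concept supported on the groups in $S$, and there are $\prod_{j\in S}(2^{k_j}+1)$ of those. Put $\epsilon_S=(\alpha'/\alpha)\,p\,w(\bar S)$. By (5),
$$m_S:=m_A(\alpha\epsilon_S,\delta)\le\beta Ta(S)+o(T).$$

Let the target consist of one uniformly random point $y_j$ from each group, chosen independently. Say that a hypothesis names $z$ for coordinate $j$ if it meets group $j$ exactly in $\{z\}$. Use the times $m_S$ in lemma 4, and let $K_S=K(m_S)$. These sets are nested as claimed because $m_A$ is monotone.

By lemma 4 with $g=\sqrt T$, with probability $1-o(1)$,
$$Ta(K_S)\le m_S+\sqrt T\le\beta'Ta(S).$$
Each $j\notin K_S$ contributes at least $pw_j$ to the error at time $m_S$. So with probability at least $1-\delta$,
$$p\,w(\overline{K_S})<\alpha\epsilon_S=\alpha'p\,w(\bar S).$$
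Thus (6) holds with probability at least $1-\delta-o(1)$, which exceeds $\theta$ for large $T$. ■

The two inequalities in (6) are symmetric under taking complements, and this is why one constant governs both losses. The use of rapidly increasing weights in the next proof follows the reductions from online bidding of Chrobak et al. (2008) and Epstein et al. (2012).

**Theorem 2** *(a) Let $1\le\lambda<\rho(\delta)$. There is $\gamma>1$ such that each of the pairs $(\gamma,\lambda)$ and $(\lambda,\gamma)$ fails to be attainable at level $\delta$ for some distribution and some compact class of finite VC dimension.*

*(b) Let $\varphi=(1+\sqrt5)/2$. There are a distribution and a compact class of VC dimension 2 for which no pair with $\alpha<\varphi$ and $\beta<\varphi$ is attainable at any level $\delta<1/2$.*

**Proof:** (a) Choose $\lambda'\in(\lambda,\rho(\delta))$, and take $n$, $v$, and $\theta$ from lemma 3 for $\lambda'$. Put $u_j=2^j$, $W=u([n])$, and $\gamma'=1+1/W$, and choose $\gamma\in(1,\gamma')$. For any $K\subseteq[n]$,
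$$u(\bar K)\le\gamma'(W-2^i)\ \Longrightarrow\ u(K)\ge2^i-1\ \Longrightarrow\ K\cap\{i,\dots,n\}\neq\emptyset,\tag{7}$$
since $\sum_{j<i}u_j=2^i-2$.

First apply lemma 5 with $a=v$ and $w=u$, and suppose $(\gamma,\lambda)$ is attainable. Take $(\alpha',\beta')=(\gamma',\lambda')$. The sets $K_i=K_{\{i\}}$ increase with $i$. By (7), condition (6) for $S=\{i\}$ implies (4) with $\lambda'$. The expected number of indices satisfying (4) therefore exceeds $\theta n$, contradicting lemma 3.

Next apply lemma 5 with $a=u$ and $w=v$, and suppose $(\lambda,\gamma)$ is attainable. Take $(\alpha',\beta')=(\lambda',\gamma')$, and let $K_i$ be the complement of $K_{[n]\setminus\{i\}}$. These sets again increase with $i$. Condition (6) now reads $u(\overline{K_i})\le\gamma'(W-2^i)$ and $v(K_i)\le\lambda'v_i$, which gives the same contradiction.

(b) Apply lemma 5 with $a=w=(1,\varphi)$, with $\alpha',\beta'<\varphi$, and with $\theta=1/2$. Since $\varphi^2=1+\varphi$, condition (6) forces $K_{\{1\}}=\{1\}$ when $S=\{1\}$, and $K_{\{2\}}=\{2\}$ when $S=\{2\}$. Both hold together with positive probability, contradicting $K_{\{1\}}\subseteq K_{\{2\}}$. ■

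Part (a) shows that the constant $\rho(\delta)$ in each half of theorem 1 is optimal, even if a small loss is allowed in the other resource. Part (b) shows that sharing the loss between the two resources cannot make both factors close to 1.

The VC dimension in part (a) depends on $\lambda$. When no loss in accuracy is allowed, the full factor already appears in dimension 2, and it cannot appear in dimension 1.

**Theorem 3** *(a) If $C$ is compact and has VC dimension at most 1, then some deterministic anytime algorithm has $m_A(\epsilon,0)\le\ell(\lceil H(\epsilon)\rceil+1)$ for all $\epsilon>0$.*

*(b) There are a distribution and a compact class of VC dimension 2, with $H(\epsilon)\to\infty$, such that every anytime algorithm and every $\delta\in[0,1)$ satisfy*
$$\limsup_{\epsilon\to0}\frac{m_A(\epsilon,\delta)}{H(\epsilon)}\ge\rho(\delta).$$

**Proof:** (a) Take sets $Z_k$ satisfying (2) with $\alpha=1$. Let $z_k(c)$ be the member of $Z_k$ nearest to $c$, with ties broken by a fixed order. Let $\Pi_k$ be the partition of $C$ by $(z_0(c),\dots,z_k(c))$. By lemma 2 it suffices to show that $|\Pi_k|\le2^{k+1}$, since then $z_k(c)$ is known after $\ell(k+1)$ questions.

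Take a finite subclass containing $Z_0,\dots,Z_k$ and a member of each cell of $\Pi_k$. Each point of $X$ splits this subclass in two. No two splits have all four intersections nonempty, because no pair of points is shattered. By a theorem of Buneman (1971), the subclass can therefore be mapped to the vertices of a finite tree whose edges induce exactly the distinct nontrivial splits. Give each edge a length equal to the probability of the points inducing its split. The tree distance then agrees with $d_P$.

Extend $z_i$ to all vertices by the same nearest-member rule. Suppose that $z_i(u)=z$ and that $u'$ lies on the path from $u$ to $z$. Moving from $u$ to $u'$ reduces the distance to $z$ at least as much as the distance to any other member of $Z_i$, so $z_i(u')=z$. Hence each level set of $z_i$ is connected, and $z_i$ changes across at most $2^i-1$ edges. Deleting these edges for all $i\le k$ leaves at most $2^{k+1}$ components, and $(z_0,\dots,z_k)$ is constant on each.

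(b) List the rational pairs $(\delta,\lambda)$ with $0\le\delta<1$ and $1\le\lambda<\rho(\delta)$, so that each occurs infinitely often. For block $s$, take $n$, $v$, and $\theta$ from lemma 3 for the $s$th pair, and put $k_j=\lceil Tv_j\rceil$, where $T=T_s$.

The block has a concept $c_u$ for each label $u$. A label is either a *vector* $y\in\prod_j[2^{k_j}]$ or a *center* $(j,z)$ with $j\in[n]$ and $z\in[2^{k_j}]$. For distinct labels, define a symmetric function $\omega$ by $\omega(y,(j,y_j))=j$, by $\omega=n$ between any two centers, and by $\omega=0$ otherwise. Fix a large integer $B>n$. The points of the block are:

- for each pair with $\omega(u,u')>0$, a point of weight $\omega(u,u')$ lying only in $c_u$ and $c_{u'}$;
- for each $u$, a point lying only in $c_u$, with positive weight $B-\sum_{u'}\omega(u,u')$;
- one common point of weight $2B$ lying in every $c_u$.

A shattered triple would lie in one block. It could not include the common point, since every concept meeting the block contains that point. Every other point lies in at most two concepts, whereas a point of a shattered triple lies in at least four. So the VC dimension is at most 2. The lower bound below and part (a) show that it equals 2. Also $H(\epsilon)\to\infty$, since there are infinitely many concepts at positive distances from one another.

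With $p=p_s$, we have $d_P(c_u,c_{u'})=2p(B-\omega(u,u'))$, and concepts outside the block are at distance at least $3pB$ from each $c_u$. Put $\epsilon_i=p(2B-2i+1)$. Two distinct concepts of the block are at distance less than $\epsilon_i$ iff $\omega\ge i$. The centers $(i,z)$ thus form an $\epsilon_i$-cover of the block, and (5) gives $H(\epsilon_i)\le Tv_i+o(T)$.

Suppose the claimed inequality fails for some $A$ and $\delta_0$. By continuity of $\rho$, there are a listed pair $(\delta,\lambda)$ with $\delta\ge\delta_0$ and a number $\beta<\lambda$ such that $m_A(\epsilon,\delta)\le\beta H(\epsilon)$ for all small $\epsilon$. Consider the blocks belonging to this pair, with $T\to\infty$. The times $m_i=m_A(\epsilon_i,\delta)$ are nondecreasing in $i$, and $m_i\le\beta Tv_i+o(T)$.

Let the target be $c_y$ for a uniformly random vector $y$. Say that $c_{(j,z)}$ names $z$ for coordinate $j$, and that $c_{y'}$ names all the coordinates of $y'$. Use the times $m_i$ in lemma 4, and put $K_i=K(m_i)$. With $g=\sqrt T$, that lemma gives $v(K_i)\le\lambda v_i$ with probability $1-o(1)$.

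A hypothesis with error below $\epsilon_i$ is either $c_y$ or some $c_{(j,y_j)}$ with $j\ge i$. So with probability at least $1-\delta$, the set $K_i$ meets $\{i,\dots,n\}$. For large $T$, every $i$ therefore satisfies (4) with probability greater than $\theta$, contradicting lemma 3. ■

In the bounds of Kulkarni et al. (1993), the confidence enters through the additive term $\log(1-\delta)$. For anytime learners it changes the leading constant. For example, $\rho(1/2)=3\sqrt3/2\approx2.60$.

## 5. Distribution-free anytime learning

We now let the learner be told $P$, but ask for a bound that holds uniformly over $P$. Write $H^*(\epsilon)$ for the supremum of $H(\epsilon)$ over all distributions. Kulkarni et al. (1993) showed that $\lceil H^*(\epsilon)\rceil$ is the deterministic query complexity when $\epsilon$ is known, and that it is finite for all $\epsilon$ iff $C$ has finite VC dimension. The entropy under one distribution can rise abruptly, as it does in section 4. We first show that for a fixed class $H^*$ cannot.

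Let $\pi(n)$ be the largest number of distinct traces of $C$ on a set of at most $n$ points. We use two known facts about a family $F$ of subsets of a finite set, of VC dimension at most $d$, where $d\ge1$.

- At most $d|F|$ pairs of members of $F$ differ in exactly one point (Haussler et al., 1994).
- If all distances in $F$ exceed $\epsilon$ under the uniform distribution, then $|F|$ is at most twice the largest number of traces of $F$ on at most $\lceil4d/\epsilon\rceil$ points (Haussler, 1995; for this form see the proof in Matoušek, 1999, section 5.3).

**Lemma 6** *If $C$ has VC dimension at most $d$, where $1\le d<\infty$, then for $\epsilon\le1/(2d)$,*
$$\log\pi(\lfloor1/\epsilon\rfloor)\le H^*(\epsilon)\le1+\log\pi(\lceil8d/\epsilon\rceil)\tag{8}$$
*and*
$$H^*(\epsilon/4)\le H^*(\epsilon)+d\log(96d)+1 .$$

**Proof:** Under a uniform distribution on at most $1/\epsilon$ points, an open ball of radius $\epsilon$ contains only one trace. This gives the left inequality of (8).

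For the right one, note that $N(\epsilon)$ is at most the size of a maximal family with all distances at least $\epsilon$. By the law of large numbers, any finite family of this kind has all distances above $\epsilon/2$ on some finite sample. Treating repeated sample points as distinct increases neither the VC dimension nor $\pi$, so the second fact applies.

By the first fact, deleting a suitable one of $n$ points loses at most a fraction $d/n$ of the traces. Thus $\pi(n-1)\ge(1-d/n)\pi(n)$, and for $n'\ge n\ge2d$,
$$\pi(n')\le\pi(n)\binom{n'}{d}\Big/\binom nd\le\pi(n)(2n'/n)^d .\tag{9}$$
Take $n=\lfloor1/\epsilon\rfloor$ and $n'=\lceil32d/\epsilon\rceil\le48dn$, and combine (8) with (9). ■

The lower bound uses graphs that have many edges but whose small subgraphs are sparse.

**Lemma 7** *For all large $n$ there is a graph with $n$ vertices and at least $n^{3/2}/4$ edges in which every set of $m\ge1$ vertices spans at most $f(m)=3m^2/\sqrt n+8m\log m$ edges.*

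**Proof:** Include each edge independently with probability $n^{-1/2}$. There are at least $n^{3/2}/4$ edges with probability $1-o(1)$. By the Chernoff bound, a given set of $m\ge2$ vertices spans more than $f(m)$ edges with probability at most $x^{f(m)}$, where $x=em^2/(2\sqrt n f(m))$.

If $m>n^{1/4}$, then $x\le1/2$ and $f(m)\ge2m\log n$. If $m\le n^{1/4}$, then $x\le n^{-1/4}$ and $f(m)\ge8m$. In both cases the probability is at most $n^{-2m}$. There are at most $n^m$ sets of size $m$, so a union bound finishes the proof. ■

**Theorem 4** *(a) Let $C$ have finite VC dimension $d$. For each $P$ there is a deterministic anytime algorithm such that, as $\epsilon\to0$,*
$$m_A(\epsilon,0)\le H^*(\epsilon)+\log\log\frac1\epsilon+2\log\log\log\frac1\epsilon+O(1),$$
*where the constant depends only on $d$.*

*(b) There are a class of VC dimension at most 2 and a distribution such that every anytime algorithm and every $\delta<1/2$ satisfy*
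$$\limsup_{\epsilon\to0}\Big(m_A(\epsilon,\delta)-H^*(\epsilon)-\log\log\frac1\epsilon\Big)=\infty .$$

**Proof:** (a) Theorem 1(b) gives $m_A(\epsilon,0)\le\ell(\lceil H^*(\epsilon/4)\rceil)$. By lemma 6, $H^*(\epsilon/4)\le H^*(\epsilon)+O(1)$. By (8) and (9), $H^*(\epsilon/4)=O(\log(1/\epsilon))$. Substitute these into the definition of $\ell$.

(b) For all large $k$, take a graph $\Gamma_k$ from lemma 7 on $n_k=(k!)^8$ vertices, and let $N_k=\Theta(n_k^{3/2})$ be its number of edges. Take the graphs to be disjoint, and give each an extra point $o_k$. The concepts are the sets $\{o_k,u,v\}$ with $uv$ an edge of $\Gamma_k$. No triple is shattered, since a concept containing a vertex of $\Gamma_k$ also contains $o_k$.

Let $P$ give probability $a/k^2$ to $o_k$ and probability $\epsilon_k=a/(k^2n_k)$ to each vertex of $\Gamma_k$, where $a$ is a normalizing constant. Then $\log(1/\epsilon_k)=\Theta(k\log k)$.

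We first bound $H^*(\epsilon_k)$. Let $M=\lceil16/\epsilon_k\rceil=O(k^2n_k)$. On a set of at most $M$ points, at most $M+1$ traces contain no whole edge. The graphs up to $\Gamma_k$ have $O(N_k)$ edges in all. By lemma 7, the number of edges of later graphs inside the set is at most
$$3M^2/\sqrt{n_{k+1}}+8M\log M=O(n_k^{3/2}).$$
Hence $\pi(M)=O(N_k)$, and (8) gives
$$H^*(\epsilon_k)\le\log N_k+O(1).\tag{10}$$

Suppose that the limit superior is less than $\infty$ for some $A$ and $\delta<1/2$, and put $m_k=m_A(\epsilon_k,\delta)$. By (10),
$$N_k2^{-m_k}=\Omega\big(1/(k\log k)\big).\tag{11}$$

Fix a large $L$, and consider the indices $L\le k\le2^L$. Put $m'=m_A(a4^{-L},\delta)$. Since $\epsilon_k\le a4^{-L}\le a/k^2$, we have $m'\le m_k$. For each target from $\Gamma_k$, the hypothesis at time $m'$ contains $o_k$ with probability at least $1-\delta$. The hypothesis at time $m_k$ equals the target with probability at least $1-\delta$.

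Fix the algorithm's random choices, and let $E_k$ be the set of targets from $\Gamma_k$ for which both events occur. Associate with each member of $E_k$ its first $m_k$ answers. Two members of the same $E_k$ have different strings. Members of different sets $E_k$ already differ in their first $m'$ answers. The strings thus form a prefix-free set, and Kraft's inequality gives $\sum_k|E_k|2^{-m_k}\le1$. Taking expectations,
$$(1-2\delta)\sum_{k=L}^{2^L}N_k2^{-m_k}\le1 .$$
But $\sum_{k=L}^{2^L}1/(k\log k)\to\infty$ as $L\to\infty$, which contradicts (11). ■

Thus, for each class of finite VC dimension, one algorithm per distribution meets the distribution-free bound at all accuracies up to an additive term. For $\delta<1/2$, the worst-case size of that term is $(1+o(1))\log\log(1/\epsilon)$.

## 6. Discussion

We have determined how far the entropy bounds for arbitrary binary queries extend to a learner that does not know the required accuracy. For a fixed distribution, the critical factor is $\rho(\delta)$, whether it is paid in questions (for compact classes) or in accuracy. The value 4 is attained deterministically. For $\delta>0$, every factor above $\rho(\delta)$ is attained by an algorithm that is given $\delta$. In the distribution-free setting the loss is additive, because the worst-case entropy of a class of finite VC dimension changes by only a constant when $\epsilon$ is halved.

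Two problems remain open. The first is to find all pairs $(\alpha,\beta)$ that are attainable for every class. Theorems 1 and 2 locate the two ends of this trade-off, and exclude $\alpha,\beta<\varphi$ when $\delta<1/2$, but they do not determine the curve in between. The second concerns bounded VC dimension. The class in theorem 3(b) relies on relative differences in error that tend to zero, while the classes in theorem 2(a) tolerate a fixed loss in accuracy but have growing dimension. We do not know the optimal factor in questions for a given VC dimension $d\ge2$ when a small fixed loss in accuracy is allowed.
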